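# Proximal Regularization on a Generic Subspace: Sharp Hölder Stability of the Auxiliary Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal auxiliary problem method is studied for a maximal monotone operator in $\mathbb R^n$, with regularization only on a subspace of dimension $r$, $1\le r<n$, and without any strong monotonicity. Let the solution set be non-empty and of dimension at most $r$. We show that, for almost every subspace, the new iterate is a locally Hölder continuous function of the projected old iterate, outside the projection of the solution set. Every exponent below $1/(2r+1)$ is admissible. For subdifferentials, and more generally for angle-bounded operators, this bound improves to $1/(r+1)$. For $r=1$ the exponent $1/2$ holds for all operators. These values do not depend on $n$, and none of them can be increased. The estimates extend to semicoercive problems in Hilbert spaces, with the subspace taken in the finite-dimensional kernel.

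**Key words:** Auxiliary problem principle; Degenerate preconditioners; Hölder stability; Monotone operators; Proximal point methods; Regularization on a subspace

**AMS subject classification:** 47H05, 49J40, 52A20, 65K10, 90C31.

## 1. Introduction

The *auxiliary problem principle* of Cohen [5] replaces a variational problem by a sequence of better conditioned ones, built from a strongly convex function $h$. Kaplan and Tichatschke [11] showed that $h$ may be merely convex if the operator of the problem supplies the missing strong monotonicity. One of the cases they point out ([11], Remark 3) is *regularization on a subspace*.

To see what is involved, consider the problem

$$\text{find } x\in\mathbb R^n:\quad 0\in\Psi(x),\tag{1.1}$$

with $\Psi$ maximal monotone. Let $P$ be the orthogonal projector onto an $r$-dimensional subspace $R$. The choice $h(x)=\frac12|Px|^2$ gives the auxiliary problems

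$$\text{find } x^{k+1}:\quad 0\in\Psi(x^{k+1})+\chi P(x^{k+1}-x^k),\qquad\chi>0.\tag{1.2}$$

A step of this scheme has two parts:

- the component $Px^{k+1}$ is a nonexpansive function of $Px^k$, by monotonicity alone;
- the other $n-r$ coordinates solve a problem which is not regularized at all.

In [11] the second part is controlled by a symmetric positive semidefinite $\mathcal B$ such that $\Psi-\mathcal B$ is monotone and $\mathcal B+P$ is positive definite. The step is then Lipschitz continuous. However, this requires $r\ge\dim\ker\mathcal B$. If $\Psi$ has bounded range, for instance, then $\mathcal B=0$ and no proper subspace is permitted.

We ask: *how stable is the step if this condition is dropped and $R$ is chosen at random?* Suppose that the solution set $X^*$ is non-empty and $\dim X^*\le r<n$. The table gives the supremum of the exponents $\beta$ such that, for every operator in the class and almost every $R$, the map $Px^k\mapsto x^{k+1}$ is locally $\beta$-Hölder on $R\setminus PX^*$.

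| class of operators | $r=1$ | $r\ge2$ |
|---|---|---|
| subdifferentials, or angle-bounded operators | $1/2$ | $1/(r+1)$ |
| maximal monotone operators | $1/2$ | $1/(2r+1)$ |

For $r=1$ the supremum is attained. For $r\ge2$ we reach it up to a logarithmic factor, and we do not know whether this factor can be removed.

Scheme (1.2) is now usually called the degenerate preconditioned proximal point method. Bredies et al. [3] assume that the step is well defined and, for convergence of the full iterates, that $(\Psi+\chi P)^{-1}$ is Lipschitz continuous. Xue and Zhang [17] and Li, Rockafellar and Sun [13] characterize when the step is well defined. Alcantara [2] works with weaker conditions for recovering the unregularized coordinates. These papers concern a given preconditioner.

Random subspaces have a longer history in convex geometry. Ewald, Larman and Rogers [6] proved that the directions of the segments on a convex surface form a small set. Extensions are due to Larman and Rogers [12], Zalgaller [18], Pavlica and Zajíček [16], and Fu, Pokorný and Rataj [8]. For special potential operators, such results amount to unique solvability of (1.2) for almost every $R$. Our Lemma 2 adapts the idea of [6], a covering by Macbeath regions [14], with a localized Fitzpatrick function [7] in place of the convex body.

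The present analysis has the following features:

- as distinct from [3, 11], continuity of the step is derived from monotonicity and the choice of $R$;
- as distinct from the geometric results just mentioned, the operator need not have a potential, and we obtain a modulus of continuity;
- the absence of a potential is shown to cost stability, but only when $r\ge2$.

Section 2 describes the method and the assumptions. The stability estimates are proved in Section 3 and their sharpness in Section 4. Section 5 treats semicoercive problems. One technical construction is deferred to the Appendix.

## 2. Proximal method with regularization on a subspace

We consider Problem (1.1) under the following conditions.

**Assumption 1**

(i) *$\Psi$ is a maximal monotone operator in $\mathbb R^n$;*

(ii) *$X^*=\Psi^{-1}(0)$ is non-empty;*

(iii) *$1\le r\le n-1$ and $r\ge\dim X^*$.*

For $u\in R$ put

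$$T(u)=\{x:\ \chi(u-Px)\in\Psi(x)\}.$$

Let us comment on the conditions and the notation.

- Variational inequalities are included by taking $\Psi=\mathcal Q+\mathcal N_K$, as in [11]. We treat the proximal case of that scheme, with no forward operator and no approximation of $\mathcal Q$.
- The bound $r\ge\dim X^*$ is necessary. Otherwise two distinct solutions have the same projection $u$, and both belong to $T(u)$.
- "Almost every $R$" refers to the invariant probability measure on the Grassmannian $G(n,r)$. Almost every $R$ is a graph $R_M=\{(\xi,M\xi):\xi\in\mathbb R^r\}$, and null sets correspond to Lebesgue null sets of matrices $M$.
- Following Brézis and Browder [4], $\Psi$ is *angle-bounded* if, for some $\sigma\ge0$,
 $$\langle p''-p,x'-x''\rangle\le\sigma\langle p'-p,x'-x\rangle\tag{2.1}$$
 whenever $p\in\Psi(x)$, $p'\in\Psi(x')$, $p''\in\Psi(x'')$. Subdifferentials satisfy this with $\sigma=1$, by cyclic monotonicity. The class also contains all strongly monotone linear operators and is closed under addition.
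- An operator has the *Dunn property* if $\langle\Psi x-\Psi x',x-x'\rangle\ge\gamma|\Psi x-\Psi x'|^2$ with some $\gamma>0$.
- The letter $c$ denotes positive constants which may change from line to line.

In this notation the method reads as follows.

**Proximal method on a subspace.** *Starting with $x^0$, choose $x^{k+1}\in T(Px^k)$ for $k=0,1,\dots$*

## 3. Stability analysis

Throughout this section Assumption 1 holds and, after a translation, $0\in X^*$. By (iii), for almost every $R$ the projector $P$ is injective on the linear hull of $X^*$. The set $PX^*$ is then closed. For $\lambda\in(0,1]$, let $T^\lambda$ be the single-valued map obtained when $\Psi$ is replaced by $\Psi+\lambda I$.

LEMMA 1. *Let $P$ be injective on the linear hull of $X^*$.*

(i) *Each $T(u)$ is non-empty and convex, and $T$ is bounded on bounded sets.*

(ii) *If $x\in T(u)$, $x'\in T(u')$, $p=\chi(u-Px)$ and $p'=\chi(u'-Px')$, then*

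$$|P(x-x')|^2+\chi^{-2}|p-p'|^2\le|u-u'|^2.\tag{3.1}$$

*Moreover, $p=0$ if and only if $u\in PX^*$, and in this case $T(u)$ is a singleton.*

(iii) *If $T$ is single-valued, then it is continuous, and $T^\lambda\to T$ uniformly on bounded sets as $\lambda\to0$.*

*Proof.* Let $u_j\in R$ be bounded, let $\lambda_j\in[0,1]$, and suppose that
$$q_j=\chi(u_j-Px_j)-\lambda_jx_j\in\Psi(x_j).$$
Since $0\in\Psi(0)$,
$$0\le\langle q_j,x_j\rangle=\chi\langle u_j-Px_j,Px_j\rangle-\lambda_j|x_j|^2.$$
Hence $Px_j$, $\lambda_j|x_j|^2$, $q_j$ and $\langle q_j,x_j\rangle$ are bounded.

Suppose that $|x_j|\to\infty$ and $x_j/|x_j|\to v$ along a subsequence. Then $Pv=0$. For $q\in\Psi(x)$, divide $\langle q_j-q,x_j-x\rangle\ge0$ by $|x_j|$ to obtain $\langle q,v\rangle\le0$. Thus $\langle q,x-v\rangle\ge0$ on the whole graph of $\Psi$, and $v\in X^*$ by maximality. This contradicts the injectivity of $P$, so $\{x_j\}$ is bounded.

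Now (i) and (iii) follow from the closedness of the graph of $\Psi$. Convexity holds because $T(u)$ is the zero set of a maximal monotone operator.

To prove (3.1), square the identity $u-u'=P(x-x')+(p-p')/\chi$ and use
$$\langle p-p',P(x-x')\rangle=\langle p-p',x-x'\rangle\ge0.$$
If $p=0$, then $x\in X^*$ and $u=Px$. Conversely, if $u=Px^*$ with $x^*\in X^*$, then $x^*\in T(u)$. In this case (3.1) gives $p=0$ and $Px=Px^*$, whence $x=x^*$. □

We use Minty's parametrization [15]. Every $y\in\mathbb R^n$ is uniquely of the form $x+p$ with $p\in\Psi(x)$, and the map $Jy=p$ satisfies

$$\langle Jy-Jz,y-z\rangle\ge|Jy-Jz|^2.\tag{3.2}$$

Let $0<\epsilon\le\ell$, and let $Z_0\subset Z$ be concentric closed balls of radii $\ell$ and $3\ell$. For $p\in\mathbb R^n$ and $y\in Z$ define

$$\phi(p,y)=\max_{z\in Z}\langle Jz-p,y-z\rangle\ge0.$$

We call a pair $(p,v)$ *flat at $y$* if $y\pm v\in Z$ and

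$$\phi(p,y+v)+\phi(p,y-v)\le\epsilon^2.\tag{3.3}$$

LEMMA 2. *There are at most $c(\ell/\epsilon)^{n-1}$ pairs $(\bar p,\bar v)$ with the following property. If $|v|=\ell$ and $(p,v)$ is flat at a point of $Z_0$, then one of these pairs satisfies*

$$|p-\bar p|\le c\epsilon,\qquad|v-\bar v|\le\epsilon,\qquad|\langle p-\bar p,\bar v\rangle|\le c\epsilon^2.\tag{3.4}$$

*The constant $c$ depends only on $n$.*

*Proof.* The function $\phi(p,y)+\langle p,y\rangle$ is a maximum of affine functions of $(p,y)$. Therefore the left-hand side of (3.3) is convex in $(p,v)$, and it is even in $v$. In particular, if $(p,v)$ is flat at $y$ and $|s|\le1$, then $(p,sv)$ is flat at $y$ and $\phi(p,y+sv)\le\epsilon^2$. The set

$$C(y)=\{v:\ (p,v)\text{ is flat at }y\text{ for some }p\}$$

is convex and symmetric, and $y+C(y)\subset Z$.

By (3.2), $\phi(Jy,y+w)\le|w|^2/4$. Hence $\phi(Jy,y)=0$, and for $y\in Z_0$ the set $C(y)$ contains the ball $|w|\le\epsilon$.

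*Step 1.* Testing both maxima with $z=(y+y')/2$ gives
$$\langle p-q,y-y'\rangle\ge-2\phi(p,y)-2\phi(q,y').$$
If $\phi(p,y)\le\epsilon^2$ and $(q,w)$ is flat at $y$, the choices $y'=y\pm w$ yield $|\langle p-q,w\rangle|\le4\epsilon^2$. Consequently,

$$\phi(p,y)\le\epsilon^2,\quad\phi(p',y)\le\epsilon^2,\quad w\in C(y)\quad\Longrightarrow\quad|\langle p-p',w\rangle|\le8\epsilon^2.\tag{3.5}$$

*Step 2.* Let $(p,v)$ and $(q,w)$ be flat at $y$, and put $z=y+v/2$, $\hat p=(p+q)/2$. The pairs $(\hat p,(v\pm w)/2)$ are flat at $y$, so $\phi(\hat p,z\pm w/2)\le\epsilon^2$. Averaging $(\hat p,w/2)$ with $(Jz,0)$ shows that $w/4\in C(z)$.

Thus $z\in y+\frac12C(y)$ implies $C(y)\subset4C(z)$. If $z\in y+\frac18C(y)$, it follows that $y\in z+\frac12C(z)$, and the roles can be reversed:

$$z\in y+\tfrac18C(y)\quad\Longrightarrow\quad C(y)\subset4C(z),\quad C(z)\subset4C(y).\tag{3.6}$$

*Step 3.* Choose a maximal family of points $y_i\in Z_0$ such that the sets $y_i+\frac18C_i$, where $C_i=C(y_i)$, are disjoint. The family is finite, and $\sum_i\operatorname{vol}C_i\le c\ell^n$.

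Let $(p,v)$ be flat at $y\in Z_0$. By maximality, for some $i$ there is a point
$$z=y+a/8=y_i+a_i/8,$$
with $(q,a)$ flat at $y$ and $(q_i,a_i)$ flat at $y_i$. By (3.6),
$$v\in C(y)\subset16C_i,\qquad C_i\subset4C(z)\subset16C(y).$$
Apply (3.5) to $p,q$ at $y$, to $q,q_i$ at $z$, and to $q_i,Jy_i$ at $y_i$. This gives

$$|\langle p-Jy_i,w\rangle|\le(128+32+8)\epsilon^2\qquad\forall w\in C_i.\tag{3.7}$$

In particular, $|p-Jy_i|\le168\epsilon$.

For each $i$ take $\bar p=Jy_i$, and let $\bar v$ run through a maximal $\epsilon$-separated subset of $16C_i\cap\{|v|=\ell\}$. Then (3.4) follows from (3.7).

It remains to count the pairs. For two such vectors,
$$|s\bar v-s'\bar v'|^2=(s-s')^2\ell^2+ss'|\bar v-\bar v'|^2.$$
Hence the tubes $\{s\bar v+w:\frac12\le s\le1,\ |w|<\epsilon/4\}$ are disjoint. They lie in $17C_i$, and each has volume at least $\ell\epsilon^{n-1}/c$. Summing over $i$ gives the stated bound. □

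Fix $\rho\in\mathbb N$ and put

$$\Gamma_\rho(R)=\{(x,p):\ p\in\Psi(x)\cap R,\ |p|\ge1/\rho,\ |x|+|p|\le\rho\}.$$

We call $R$ *$(\ell,\tau)$-unstable* if there are $(x,p),(x',p')\in\Gamma_\rho(R)$ such that, with $y=x+p$ and $y'=x'+p'$,

$$2\ell\le|y-y'|\le4\ell,\qquad|p-p'|\le\tau,\qquad|P(x-x')|\le\tau.$$

LEMMA 3. *Let $0<\tau\le\ell\le1$ and $\epsilon=\sqrt{6\ell\tau}$. The matrices $M$ with $\|M\|\le\rho$ for which $R_M$ is $(\ell,\tau)$-unstable form a set of outer measure at most*
$$c\,\epsilon\,\ell^{-r-1},\qquad c=c(n,\rho).$$
*If $\Psi$ satisfies (2.1), the same holds with $\epsilon=\sqrt{\sigma+1}\,\tau$.*

*Proof.* We may suppose that $\epsilon/\ell$ is below a small constant depending on $n$ and $\rho$, since otherwise the bound is trivial. Cover the ball $|y|\le\rho$ by at most $c\ell^{-n}$ balls $Z_0$ of radius $\ell$.

Let $R_M$ be unstable, and choose $Z_0$ containing $(y+y')/2$. Then $y,y'\in Z$ and $\phi(p,y)=0$. Since $\langle Jz-p',y'-z\rangle\le0$,

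$$\phi(p,y')\le\max_{z\in Z}\langle p'-p,y'-z\rangle\le6\ell\tau.\tag{3.8}$$

Under (2.1), write $z=x''+p''$ with $p''=Jz$. Using $p'-p\in R$, we get

$$\begin{aligned}\langle Jz-p,y'-z\rangle&=\langle p''-p,x'-x''\rangle+\langle p''-p,p'-p''\rangle\\&\le\sigma\langle p'-p,x'-x\rangle+\tfrac14|p'-p|^2\le(\sigma+1)\tau^2.\end{aligned}\tag{3.9}$$

In both cases $\phi(p,y')\le\epsilon^2$. Therefore, with $v=\ell(y'-y)/|y'-y|$, the pair $(p,v)$ is flat at $(y+y')/2$. Also $|Pv|\le\tau\le\epsilon$. By Lemma 2, (3.4) holds for one of at most $c\ell^{-1}\epsilon^{1-n}$ pairs $(\bar p,\bar v)$, counted over all the balls.

Fix such a pair. Let the subscripts 1 and 2 denote components in $\mathbb R^r$ and $\mathbb R^{n-r}$. From $p\in R_M$ and $|Pv|\le\epsilon$ we have
$$p_2=Mp_1,\qquad|v_1+M^Tv_2|\le c\epsilon.$$
Together with (3.4), this gives $|\bar p_1|\ge1/c$, $|\bar v_2|\ge\ell/c$ and
$$|M\bar p_1-\bar p_2|\le c\epsilon,\qquad|M^T\bar v_2+\bar v_1|\le c\epsilon.$$
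Moreover, with $e=p-\bar p$ we have $M\bar p_1-\bar p_2=e_2-Me_1$, so
$$|\langle M\bar p_1-\bar p_2,\bar v_2\rangle|=|\langle e,\bar v\rangle-\langle e_1,M^T\bar v_2+\bar v_1\rangle|\le c\epsilon^2.$$

Write $M$ in orthonormal bases whose first vectors are parallel to $\bar p_1$ and $\bar v_2$. The three inequalities confine

- the entry $M_{11}$ to an interval of length $c\epsilon^2/\ell$;
- the other $n-r-1$ entries of the first column to intervals of length $c\epsilon$;
- the other $r-1$ entries of the first row to intervals of length $c\epsilon/\ell$.

The remaining entries are bounded by $\rho$. Each pair thus contributes measure at most $c\epsilon^n\ell^{-r}$. Multiplying by the number of pairs proves the lemma. □

THEOREM 1. *Let Assumption 1 be fulfilled. Put $\beta=1/(2r+1)$, or $\beta=1/(r+1)$ if $\Psi$ is angle-bounded. Then, for almost every $R\in G(n,r)$ and all $\chi>0$:*

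(i) *$T$ is single-valued and continuous on $R$;*

(ii) *for each compact set $U\subset R\setminus PX^*$ there is a constant $c$ such that*

$$|T(u)-T(u')|\le c\,|u-u'|^\beta\log\Big(2+\frac1{|u-u'|}\Big)\qquad\forall u,u'\in U,\ u\ne u'.$$

*Proof.* Take $\ell_j=2^{-j}$ and $\tau_j=(\ell_j/j)^{1/\beta}$. In both cases Lemma 3 gives the bound $cj^{-3/2}$, which is summable. By the Borel–Cantelli lemma, almost every $R$ has the following property: for each $\rho$, it is $(\ell_j,\tau_j)$-unstable for only finitely many $j$. Fix such an $R$ for which Lemma 1 also applies.

Take two points of $\Gamma_\rho(R)$ with $|y-y'|$ positive and sufficiently small. Choose $j$ with $2\ell_j<|y-y'|\le4\ell_j$, and put
$$\tau=\max\{|p-p'|,|P(x-x')|\}.$$
Then $\tau>\tau_j$, that is, $\ell_j<j\tau^\beta$. Either $\ell_j\le\tau^\beta$, or $j<\beta\log_2(1/\tau)$. In both cases

$$\tau>0\quad\text{and}\quad|y-y'|\le c\,\tau^\beta\log(2+1/\tau).\tag{3.10}$$

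Let $u\notin PX^*$. By Lemma 1, the set $T(u)$ is convex and bounded, and all its points have the same $Px$ and the same $p\ne0$. Two distinct nearby points of $T(u)$ would contradict (3.10). Together with Lemma 1(ii) and (iii), this proves (i).

For $u\in U$, the pairs $(T(u),\chi(u-PT(u)))$ lie in one set $\Gamma_\rho(R)$ and depend uniformly continuously on $u$. Hence (3.10) applies when $|u-u'|$ is small. Since $\tau\le\max\{1,\chi\}|u-u'|$ by (3.1), we obtain (ii) for such $u,u'$. For the other pairs, (ii) follows from the boundedness of $T$ on $U$. □

For $r=1$ and a general operator, Theorem 1 is not optimal. The right exponent comes from an integral estimate which is valid for all $r$. It rests on the area formula in Minty's coordinates, as in [1].

THEOREM 2. *Let Assumption 1 be fulfilled. Then, for almost every $R$ and all $\chi>0$, the map $T$ belongs to $W^{1,2}_{\rm loc}(R\setminus PX^*)$. In particular, for $r=1$ it is locally Hölder continuous on $R\setminus PX^*$ with exponent $1/2$.*

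*Proof.* By (3.1), the maps $T$ for different $\chi$ differ by the bi-Lipschitz change of variables $Px+p/\chi\mapsto Px+p$, which fixes $PX^*$. So let $\chi=1$.

The map $Y_\lambda=I+(\Psi+\lambda I)^{-1}$ is bi-Lipschitz. Its derivative $a=DY_\lambda(p)$ exists almost everywhere and satisfies $\langle aw,w\rangle\ge|w|^2$. The map $p\mapsto u=PY_\lambda(p)$ is a bi-Lipschitz bijection of $R$, and
$$(I-P)T^\lambda(u)=(I-P)Y_\lambda(p).$$
Write $a$ in blocks with respect to $R\oplus R^\perp$. Then $du=\det a_{11}\,dp$, and the derivative of $(I-P)T^\lambda$ is $B=a_{21}a_{11}^{-1}$.

Let $S=a_{22}-Ba_{12}$. For $z\in R^\perp$ and $w=(-B^Tz,z)$ we have $a^Tw=(0,S^Tz)$. Hence
$$\langle Sz,z\rangle=\langle aw,w\rangle\ge|z|^2+|B^Tz|^2.$$
If the symmetric part of a real matrix is positive definite, its determinant is at most that of the matrix (the Ostrowski–Taussky inequality, see [9]). Therefore $\det S\ge\det(I+BB^T)\ge\|B\|^2$, and

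$$\|B\|^2\det a_{11}\le\det a.\tag{3.11}$$

Put
$$\Omega_\lambda=\{p:\ |p|\ge1/\rho,\ |Y_\lambda(p)|\le\rho\},\qquad E_\lambda(R)=\int_{R\cap\Omega_\lambda}\det a\,dp.$$
In polar coordinates, for Borel functions $g\ge0$,
$$\int_{G(n,r)}\int_Rg(p)|p|^{n-r}\,dp\,dR=c\int_{\mathbb R^n}g(p)\,dp.$$
This shows first that, for almost every $R$, the derivative $a$ exists almost everywhere on $R$. Second, by the area formula,
$$\int_{G(n,r)}E_\lambda(R)\,dR\le c\rho^{n-r}\int_{\Omega_\lambda}\det a\,dp\le c\rho^{2n-r}.$$
By Fatou's lemma, for almost every $R$ we have $\liminf_jE_{1/j}(R)<\infty$ for all $\rho\in\mathbb N$.

Fix such an $R$ for which Theorem 1 holds, and a closed ball $U\subset R\setminus PX^*$. By Lemma 1, if $\rho$ is large and $\lambda$ is small, then $u-PT^\lambda(u)\in\Omega_\lambda$ for all $u\in U$. Thus (3.11) gives
$$\int_U\|D((I-P)T^\lambda)\|^2\,du\le E_\lambda(R).$$
Since $T^\lambda\to T$ uniformly on $U$, weak compactness yields $(I-P)T\in W^{1,2}(\operatorname{int}U)$. The component $PT$ is nonexpansive. Finally, in one dimension $W^{1,2}$ embeds into $C^{1/2}$. □

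REMARK 1. The set $PX^*$ has to be excluded. To see this, let $n=2$ and $r=1$. We prescribe the level sets of a convex function, in the spirit of [10].

Let $S_1\supset S_2\supset\dots$ be squares centred at $0$ and grouped in blocks. In block $i$, each square arises from its predecessor by a rotation through $\theta_i=2^{-i^2}\pi/2$ and a division by $1+2\theta_i$. The block ends when the total rotation is $\pi/2$. Then $S_{j+1}\subset q_jS_j$ with some $q_j<1$, and the squares of block $i$ have size at least $e^{-\pi i}/c$.

With $\gamma_j$ the gauge of $S_j$, put
$$f=\sup_jb_j\max\{\gamma_j-q_j,0\},\qquad\Psi=\partial f.$$
If the numbers $b_j>0$ decrease fast enough, then $f$ is finite, $X^*=\{0\}$, and each $S_j$ is a sublevel set. We can also ensure that the subgradients on the boundaries of the squares of block $i$ have norm at most $\theta_{i+1}$.

Let $R=\mathbb Rw$ be any line, and let $x_j$ be a vertex maximizing $\langle w,\cdot\rangle$ on $S_j$. There is $p_j\in\partial f(x_j)\cap R$, so $x_j\in T(Px_j+p_j/\chi)$. In each block the maximizing vertex switches to an adjacent one. At this step $|x_{j+1}-x_j|\ge e^{-\pi i}/c$, while the arguments of $T$ differ by at most $c\theta_i$. Hence no Hölder estimate holds near $0$.

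## 4. Sharpness of the exponents

Let $1\le r\le n-1$. We distinguish two cases:

- *Case A:* $\beta=1/(r+1)$;
- *Case B:* $r\ge2$ and $\beta=1/(2r+1)$.

The examples are obtained by perturbing the inverse operator at a sequence of scales. One scale is described by the next lemma, which is proved in the Appendix.

LEMMA 4. *There is a constant $c_0\ge1$ such that, for every large integer $N$, there exist a smooth, compactly supported field $V_N:\mathbb R^n\to\mathbb R^n$ and a Borel set $\mathcal R_N\subset G(n,r)$ of measure at least $1/c_0$ with the following properties:*

(i) *$V_N(0)=0$, $|V_N|\le c_0/N$, and $V_N+c_0I$ is monotone;*

(ii) *each $R\in\mathcal R_N$ contains points $p,p'$ with norms in $[1,c_0]$ such that*

$$|V_N(p)-V_N(p')|\ge\frac1{4N},\qquad|p-p'|+|P(V_N(p)-V_N(p'))|\le c_0N^{-1/\beta};$$

(iii) *in Case A, $V_N$ is a gradient.*

THEOREM 3. *In each of the Cases A and B there is a strictly monotone operator $\Psi:\mathbb R^n\to\mathbb R^n$, with the Dunn property and with $X^*=\{0\}$, such that the following holds. For almost every $R\in G(n,r)$ and all $\chi>0$, the map $T$ is single-valued, but it is not locally Hölder continuous on $R\setminus\{0\}$ with any exponent larger than $\beta$. In Case A, $\Psi$ is the gradient of a convex function.*

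*Proof.* Choose integers $N_i$ growing so fast that
$$N_{i+1}\ge N_i^{2r+1},\qquad2^i+\sum_{k<i}\operatorname{Lip}V_{N_k}\le\log N_i.$$

Let $O_i$ be independent, uniformly distributed orthogonal matrices. For fixed $R$, the events $R\in O_i\mathcal R_{N_i}$ are independent and have probability at least $1/c_0$. By the Borel–Cantelli lemma and Fubini's theorem, we can fix the $O_i$ so that almost every $R$ lies in infinitely many of the sets $O_i\mathcal R_{N_i}$.

Define
$$A(p)=(c_0+1)p+\sum_{i\ge1}2^{-i}O_iV_{N_i}(O_i^Tp),\qquad\Psi=A^{-1}.$$
The map $A$ is continuous and strongly monotone with modulus 1, and $A(0)=0$. Hence $\Psi$ is everywhere defined, strictly monotone, has the Dunn property, and vanishes only at $0$. In Case A, $A$ is the gradient of a strongly convex function, and $\Psi$ is the gradient of its conjugate. The map $T$ is single-valued because $u$ determines $p$ by (3.1), and $x=A(p)$.

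Let $R\in O_i\mathcal R_{N_i}$ and $N=N_i$. Take the points $p,p'\in R$ given by Lemma 4(ii), after rotation by $O_i$. In the difference $A(p)-A(p')$, the linear term and the terms with index below $i$ contribute at most $cN^{-1/\beta}\log N$. The terms with index above $i$ contribute at most $cN^{-2r-1}$.

Put $u=PA(p)+p/\chi$ and $u'=PA(p')+p'/\chi$. Then $T(u)=A(p)$ and $T(u')=A(p')$, and for large $i$
$$|T(u)-T(u')|\ge\frac1{8N\log N},\qquad|u-u'|\le cN^{-1/\beta}\log N.$$
The points $u,u'$ remain in a compact subset of $R\setminus\{0\}$. Letting $i\to\infty$ completes the proof. □

Theorems 1–3 establish the table in Section 1.

REMARK 2. The two exponents come from the difference between (3.8) and (3.9). Case B shows that the loss in (3.8) is real, and that the Dunn property cannot replace angle-boundedness in Theorem 1.

## 5. Applications

### 5.1. SEMICOERCIVE PROBLEMS

Let $\Psi$ be maximal monotone in a Hilbert space $X$, with $X^*\ne\emptyset$. Let $\Pi$ be the orthogonal projector onto a finite-dimensional subspace $X_0$, and suppose that, with some $m>0$,

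$$\langle p-p',x-x'\rangle\ge m\|(I-\Pi)(x-x')\|^2\qquad\forall p\in\Psi(x),\ p'\in\Psi(x').\tag{5.1}$$

This is the monotonicity condition (2-iv) of [11] with $\mathcal B=m(I-\Pi)$.

COROLLARY 1. *Let (5.1) hold, and let $1\le r<\dim X_0$ and $r\ge\dim X^*$. Then the conclusions of Theorem 1, and the Hölder estimate of Theorem 2 for $r=1$, hold in the norm of $X$ for almost every $r$-dimensional subspace $R\subset X_0$.*

*Proof.* Let $\Psi_0$ be the operator in $X_0$ with graph $\{(\Pi x,p):p\in\Psi(x)\cap X_0\}$. It is monotone, and it is angle-bounded if $\Psi$ is. The operator $\Psi+\Pi$ is maximal and strongly monotone, hence surjective. So $I+\Psi_0$ maps onto $X_0$, and $\Psi_0$ is maximal. Its zero set is $\Pi X^*$, which has dimension at most $r$.

The step map of $\Psi_0$ is $\Pi T$, and Theorems 1 and 2 apply to it. For $x\in T(u)$ and $x'\in T(u')$, (5.1) and (3.1) give
$$m\|(I-\Pi)(x-x')\|^2\le\langle p-p',P(x-x')\rangle\le\chi|u-u'|^2.$$
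Thus the remaining component $(I-\Pi)T$ is single-valued and Lipschitz continuous. □

### 5.2. ELASTICITY WITH FRICTION

Consider the plane problem with given friction from [11], Section 4.3, and suppose that it is solvable. Here $X=[H^1(\Omega)]^2$, and $\Psi=\mathcal A-l+\partial j$ is a subdifferential. By Korn's inequality, (5.1) holds with $X_0$ the three-dimensional space of rigid motions.

Strong monotonicity of $\mathcal A+\chi P$ requires $r\ge3$. Corollary 1 describes what happens below this rank. If $\dim X^*\le2$, almost every plane of rigid motions gives a step which is locally Hölder continuous outside $PX^*$, with every exponent below $1/3$. If $\dim X^*\le1$, almost every single rigid motion gives the exponent $1/2$.

## Appendix

*Proof of Lemma 4.* Put
$$\ell=1/N,\qquad\theta=\ell^{r-1},\qquad\kappa=\ell^{2r}.$$
All constants below are independent of $N$ and of the subspace.

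*Coordinates.* On the half-space where the first coordinate $t$ is positive, write
$$p=(t,ts_1,\dots,ts_r,\tilde p),\qquad\tilde p\in\mathbb R^{n-r-1}.$$
We consider the subspaces $R=R_M$ with all entries of $M$ in $[0,1]$. Let $(b,a_1,\dots,a_{r-1})$ be the first row of $M$. Points of $R$ are determined by $t,s_1,\dots,s_{r-1}$, and they satisfy
$$\Lambda:=s_r-b-\sum_{i<r}a_is_i=0.$$
On $R$ we have $\nabla\Lambda=\nu/t$, where $\nu=(-b,-a,1,0)$ is orthogonal to $R$ and $|\nu|\ge1$.

The points of these subspaces with $1\le t\le3$ and $0\le s_i\le2$ for $i<r$ form a compact set. Fix a smooth function $\psi$ with values in $[0,1]$, compactly supported in $\{t>0\}$ and equal to 1 near this set.

*Profiles.* We first choose a smooth, bounded, monotone map $W_0$.

In Case A, let $W_0:\mathbb R\to\mathbb R$ be odd, with $W_0(z)=z$ for $|z|\le3$.

In Case B, we need $W_0:\mathbb R^2\to\mathbb R^2$ with $W_0(z)=(z_2,-z_1)$ for $|z|\le3$. Take
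$$W_0(z)=\eta_0(z)(z_2,-z_1)+C\,\nabla\big(\omega(|z|)\big).$$
Here $\eta_0$ is a smooth cut-off, equal to 1 for $|z|\le5$ and to 0 for $|z|\ge6$. The function $\omega$ is smooth and convex, vanishes on $[0,3]$, has bounded derivative, and satisfies $\omega''>0$ on $[5,6]$. The derivative of the first term is skew outside the annulus $5\le|z|\le6$. The derivative of the second is positive semidefinite everywhere and positive definite on this annulus. So $W_0$ is monotone for large $C$.

In both cases, let $\eta$ be a smooth even cut-off with values in $[0,1]$, equal to 1 for $|z|\le1/4$ and to 0 for $|z|\ge1/3$. Let $W$ be the extension of $\eta(z)W_0(z/\kappa)$ with period 1 in each variable. Then

$$|W|\le c,\qquad\langle DW\,w,w\rangle\ge-c|w|^2.\tag{A.1}$$

*The fields.* Put $g(z)=\sin2\pi z$.

In Case A, let
$$\Phi=Ns_r-\sum_{i\le r-1}g(Ns_i)-\theta(t-1),\qquad V_N=\ell^2\,\nabla\big(\psi\,\widehat W(\Phi)\big),$$
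where $\widehat W(z)=\int_0^zW$. This primitive is bounded by $c$, because $W$ is odd and periodic.

In Case B, let $L=N^{r+1}$ and $\zeta(t)=t-1-\sin(2\pi Lt)/(2\pi L)$, and put
$$\Phi_1=Ns_r-\sum_{i\le r-2}g(Ns_i)-\theta\zeta(t),\qquad\Phi_2=Ns_{r-1},\qquad V_N=\ell^2\psi\,D\Phi^TW(\Phi).$$

Since $\theta L=N^2$, in both cases $|D\Phi|\le cN$ and $|D^2\Phi|\le cN^2$ on the support of $\psi$. Hence $|V_N|\le c\ell$. The derivative $DV_N$ equals $\ell^2\psi\,D\Phi^TDW(\Phi)D\Phi$ plus terms bounded by $c$. With (A.1), this proves (i), and (iii) holds by construction.

*The subspaces.* Choose $z_i\in[0,1]$, depending continuously on $a_i$, with $g'(z_i)=a_i$. In Case B take $z_{r-1}=0$ instead. For $j\in\{0,\dots,N-1\}^{r-1}$, consider the ray in $R$ given by
$$Ns_i=z_i+j_i,\qquad i<r.$$
Along this ray, $\Phi+\theta(t-1)$ in Case A, and $\Phi_1+\theta\zeta(t)$ in Case B, has the constant value
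$$Nb+\langle a,j\rangle+\gamma(a),$$
where $\gamma$ is continuous and independent of $j$. Let $\xi_j$ be the fractional part of this number.

Let $(b,a)$ be uniformly distributed in $[0,1]^r$. For each fixed $a$, the variable $\xi_j$ is uniform on $[0,1)$. For $j\ne j'$, the difference $\xi_j-\xi_{j'}$ modulo 1 is uniform and depends only on $a$. Thus the $\xi_j$ are pairwise independent.

There are $1/\theta$ indices $j$. The number of those with $\xi_j\le\theta$ therefore has mean 1 and second moment at most 2. By the Cauchy–Schwarz inequality, it is positive with probability at least $1/2$. Let $\mathcal R_N$ be the corresponding set of subspaces. Its invariant measure is at least $1/c$. Fix $R\in\mathcal R_N$ and an index $j$ with $\xi_j\le\theta$.

*The points in Case A.* Let $p$ and $p'$ be the points of the $j$-th ray with first coordinates
$$t=1+\xi_j/\theta,\qquad t'=t+\kappa/\theta.$$
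Then $|p-p'|\le c\ell^{r+1}$, $\Phi(p)\in\mathbb Z$ and $\Phi(p')=\Phi(p)-\kappa$. So $W(\Phi(p))=0$ and $W(\Phi(p'))=-1$.

On the ray, $\nabla\Phi=N\nabla\Lambda-\theta e$, where $e$ is the first coordinate vector. Hence
$$V_N(p)-V_N(p')=\ell\nu/t'-\ell^{r+1}e.$$
Since $P\nu=0$ and $t'\le3$, property (ii) follows for large $N$.

*The points in Case B.* At the points $t\in[1,2]\cap L^{-1}\mathbb Z$ we have $\zeta'(t)=0$ and $\zeta(t)=t-1$. Since $\theta/L=\kappa$, one of them satisfies
$$|\xi_j-\theta\zeta(t)|\le\kappa/2.$$
Let $p$ be the point of the $j$-th ray with this $t$. Let $p'\in R$ be obtained from $p$ by increasing $Ns_{r-1}$ by $\kappa$, keeping $t,s_1,\dots,s_{r-2}$ fixed. Then
$$|p-p'|\le c\ell^{2r+1},\qquad\Phi(p')-\Phi(p)=\kappa(a_{r-1},1).$$
Both $\Phi(p)$ and $\Phi(p')$ lie within $3\kappa$ of the same point of $\mathbb Z^2$. Therefore
$$W(\Phi(p'))-W(\Phi(p))=(1,-a_{r-1}).$$
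Because $\zeta'(t)=0$, at $p$ we have $\nabla\Phi_1-a_{r-1}\nabla\Phi_2=N\nabla\Lambda$. It follows that
$$V_N(p')-V_N(p)=\ell\nu/t+\ell^2\big(D\Phi(p')-D\Phi(p)\big)^TW(\Phi(p')).$$
The first term is orthogonal to $R$ and has norm at least $\ell/2$. The second has norm at most $c|p-p'|\le c\ell^{2r+1}$. This proves (ii). □

## References

1. Alberti, G. and Ambrosio, L. (1999), A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.* 230: 259–316.
2. Alcantara, J.H. (2026), Degenerate preconditioned proximal point algorithms as forward methods for nonmonotone inclusions. arXiv:2611.20523.
3. Bredies, K., Chenchene, E., Lorenz, D.A. and Naldi, E. (2022), Degenerate preconditioned proximal point algorithms. *SIAM J. Optim.* 32: 2376–2401.
4. Brézis, H. and Browder, F.E. (1975), Nonlinear integral equations and systems of Hammerstein type. *Adv. Math.* 18: 115–147.
5. Cohen, G. (1980), Auxiliary problem principle and decomposition of optimization problems. *JOTA* 32: 277–305.
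6. Ewald, G., Larman, D.G. and Rogers, C.A. (1970), The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17: 1–20.
7. Fitzpatrick, S. (1988), Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.* 20: 59–65.
8. Fu, J.H.G., Pokorný, D. and Rataj, J. (2017), Kinematic formulas for sets defined by differences of convex functions. *Adv. Math.* 311: 796–832.
9. Horn, R.A. and Johnson, C.R. (1985), *Matrix Analysis*. Cambridge University Press.
10. Kannai, Y. (1977), Concavifiability and constructions of concave utility functions. *J. Math. Econom.* 4: 1–56.
11. Kaplan, A. and Tichatschke, R. (2000), Auxiliary problem principle and proximal point methods. *J. Global Optim.* 17: 201–224.
12. Larman, D.G. and Rogers, C.A. (1971), Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body. *Proc. London Math. Soc.* (3) 23: 683–698.
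13. Li, X., Rockafellar, R.T. and Sun, D. (2026), Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization. arXiv:2609.23519.
14. Macbeath, A.M. (1952), A theorem on non-homogeneous lattices. *Ann. of Math.* 56: 269–293.
15. Minty, G.J. (1962), Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29: 341–346.
16. Pavlica, D. and Zajíček, L. (2007), On the directions of segments and $r$-dimensional balls on a convex surface. *J. Convex Anal.* 14: 149–167.
17. Xue, F. and Zhang, H. (2024), On degenerate preconditioned proximal point methods under restricted monotonicity. arXiv:2401.08431.
18. Zalgaller, V.A. (1972), On $k$-dimensional directions singular for a convex body $F$ in $\mathbb R^n$ (in Russian). *Zap. Nauchn. Sem. LOMI* 27: 67–72.
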